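# Cache Size, Passes and Working Memory: Tight Trade-offs in Tensor Transformer Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard attention can be decoded by appending to a linear-size key-value (KV) cache and scanning it once with a small accumulator. We prove that tensor attention cannot, however the cache is encoded. Let $n$ be the sequence length and $d$ the dimension. For constant-accuracy decoding in one forward pass, with an $O(d)$-bit accumulator and $W$ bits of rewritable memory, the optimal cache has $\Theta(n^2d^2/W)$ bits when $d\ge100\ln n$. For exact decoding over the reals, with $R$ passes in either direction and $M$ registers, the optimal size is $\Theta(n^2d^2/(RM))$ when $d^2\le RM=O(nd)$ or $RM=\Theta(d)$. The lower bounds are unconditional. The two cache sizes studied by Chen, Li, Liang, Shi, Song and Tian, $n^2d$ and $nd$, are the endpoints of these trade-offs.

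## 1 Introduction

An autoregressive Transformer stores past keys and values in a KV cache. Each token adds a record, and each query is answered by a scan that carries a running softmax sum [DFE+22]. For standard attention, $O(nd)$ stored numbers suffice and $\Omega(nd)$ bits are necessary [HO25].

Tensor attention [SHT23, AS24] takes its softmax over pairs of tokens. Chen et al. [CLL+25] describe two caches for it. The four-matrix cache stores the factors and has size $O(nd)$. The two-matrix cache stores all pairwise products. It has size $O(n^2d)$ and can be scanned like an ordinary cache. They prove an $\Omega(nd)$ lower bound for the first and state an $\Omega(n^2d)$ lower bound for the second (their Theorems 4.1 and 4.2).

The second bound does not hold for unrestricted algorithms. With constant-bit entries, the factors occupy $O(nd)$ bits and determine the output. Their reduction inserts $n^2$ unrelated rows, which need not form a column-wise Kronecker product. Any true quadratic barrier must therefore come from how the cache is accessed.

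> *Can a better encoding keep the cheap scan of the two-matrix cache while approaching the size of the four-matrix cache?*

We answer this question for append-only caches. Our results are the following.

- **One forward pass.** With an $O(d)$-bit accumulator and $W$ rewritable bits, the cache needs $\Omega(n^2d^2/W)$ bits (Theorem 4.1). This holds for randomized decoders, constant accuracy, and entries in $\{-1,0,1\}$. Taking $W=O(d)$ gives a valid $\Omega(n^2d)$ bound.
- **Many passes.** An exact real decoder with cache size $S$ satisfies $S\cdot R\cdot M=\Omega(n^2d^2)$ when $RM\ge d^2$ or $RM=O(d)$ (Theorem 4.2). It may use arbitrary smooth operations and need never compute an attention score.
- **Optimality.** One tiled layout attains both bounds (Theorem 5.1).
- **Low dimension.** A nearly quadratic one-pass bound holds already for $d=2$ (Theorem 6.1).

**Roadmap.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the main lower bounds, Section 5 gives the algorithm, and Section 6 treats low dimension. Section 7 concludes. Appendices A and B prove the main lower bounds.

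## 2 Related Work

**KV cache compression.** Space bounds for standard attention appear in [HO25, LAK26, CFI+26]. These bounds measure how much of the input must be remembered, so they cannot exceed the input size. Ours show that a cache must be polynomially larger than its input. We know of no earlier valid bound of this kind for tensor attention.

**Tensor attention and memory traffic.** Sanford, Hsu and Telgarsky [SHT23] separate one layer of standard attention from tensor attention. Their model does not allow arbitrary preprocessing of the prefix. Saha and Ye [SY24] prove an $\Omega(n^2d^2/M)$ I/O bound for a batch of $n$ standard attention queries when $M\ge d^2$, for algorithms that compute the scores. We study a single tensor query after arbitrary causal preprocessing.

**Communication with advice.** Splitting a cache into old and recent records gives a version of Pătraşcu's multiphase game [Pat10]. Our one-pass proof descends from lower bounds for addressing functions [PRS97, BGKL03] and restricted multiphase protocols [CEEP12, KW20, Ko26]. In particular, collecting Alice's messages for many queries into one variable comes from that work. We use vector answers and a pool of pointers to obtain the exact dependence on $d$ and $W$.

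Our multi-pass proof starts from Abelson's mixed-Hessian method [Abe80]. The added difficulty is that recent records depend on both players' inputs. We handle it by differentiating with respect to the attention matrix.

## 3 Preliminary

Sections 3.1 and 3.2 fix notation and define tensor attention. Section 3.3 defines the decoders. Sections 3.4 and 3.5 give the hard problem and the standard tools.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and use $\odot$ for the entrywise product. Entropy $H$ and mutual information $I$ are in bits. Throughout, $c>0$ is a sufficiently small universal constant and $n$ is sufficiently large.

A *window* is a set of $g$ consecutive positions in $(n/2,n]$. For $g\le n/2$ there are at least $n/(4g)$ disjoint windows.

### 3.2 Tensor Attention

**Definition 3.1 ([AS24, CLL+25]).** Token $a$ is $\tau_a=(k_{1,a},k_{2,a},v_{1,a},v_{2,a})\in(\mathbb R^d)^4$. For a query $q\in\mathbb R^d$ at time $t$, define

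$$\mathsf{Attn}_t(q)=\sum_{a,b\le t}p_{ab}(q)\,v_{1,a}\odot v_{2,b},\qquad p_{ab}(q)=\frac{e^{\langle q,k_{1,a}\odot k_{2,b}\rangle}}{\sum_{a',b'\le t}e^{\langle q,k_{1,a'}\odot k_{2,b'}\rangle}}.$$

### 3.3 Decoding from an Append-Only Cache

**Definition 3.2 (Scan decoder).** A scan decoder with parameters $(S,W,M,R)$ has two parts.

- At time $t$, the *writer* appends a record $r_t$ and replaces a rewritable memory by $\omega_t$. Both are arbitrary functions of $\tau_1,\dots,\tau_t$. The memory has size $W$, and the $n$ records have total size at most $S$.
- Given $q$, the *reader* makes $R$ passes over $r_1,\dots,r_t$, starting from a fixed state of size $M$. At each record, its new state is an arbitrary function of the old state, that record, $\omega_t$, $q$, and the counters for time, pass and position. The output is a function of the final state, $\omega_t$, $q$ and $t$.

The writer sees the whole history for free, and computation within a record is unlimited. Letting the writer also see earlier queries changes nothing, since our proofs can hold those queries fixed.

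**Definition 3.3 (Bit decoder).** Sizes are in bits, and there is one pass, from oldest to newest. Records may have variable length, and all functions may use a shared random string. For each fixed admissible input, $t$ and $q$, the output $o$ satisfies $\|o-\mathsf{Attn}_t(q)\|_2\le\sqrt d/4$ with probability at least $0.9$.

For values in $[-1,1]^d$, this guarantee is weaker than an entrywise $(1\pm\frac14)$-approximation.

**Definition 3.4 (Real decoder).** Sizes count real numbers, and each $r_t$ has a fixed length. The output equals $\mathsf{Attn}_t(q)$ for all $t$, all inputs in a nonempty open set $\mathcal D\subseteq\mathbb R^{4nd}$, and all $q$ in a nonempty open set $\mathcal Q$. The writer's maps are $C^2$. For each $t$ and $q$, each pass has a fixed direction, and the reader's maps are $C^2$ near the arguments that occur. Dependence on $q$ is arbitrary.

The open sets can be tiny. The definition therefore covers programs using arithmetic, $\exp$, $\log$ and a bounded number of comparisons, because all comparisons have fixed outcomes on some open box.

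### 3.4 Pointer Embeddings

Divide the positions into consecutive *groups* of size $G$. Give position $b$ a payload $x_b\in\{\pm1\}^d$ and pointers $y_{b,1},\dots,y_{b,s}\in[G]$.

**Definition 3.5.** A *$(G,s)$-pointer embedding* builds $\tau_b$ from $b$, its payload and its pointers. For each $i\le n/G$, $b\in[n]$ and $f\in[s]$, it supplies a fixed query $q(i,b,f)$ such that, for all payloads and pointers,

$$\big\|\mathsf{Attn}_t(q(i,b,f))-x_{(i-1)G+y_{b,f}}\big\|_\infty\le0.05\qquad\text{whenever }t\ge\max\{iG,b\}.$$

### 3.5 Standard Tools

**Fact 3.6 ([BCR98, vdD98]).**

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- If a coordinate projection of a semialgebraic set has nonempty interior, then it has a $C^1$ section over some open ball. This is semialgebraic choice followed by $C^1$ cell decomposition.

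**Fact 3.7 ([Fla62]).** If $g\ge d$, a linear space of real $g\times d$ matrices, all of rank at most $r$, has dimension at most $rg$.

## 4 Cache Size Barriers

Section 4.1 treats bit decoders and Section 4.2 treats real decoders.

### 4.1 Lower Bound for One Pass

**Theorem 4.1 (proved in Appendix A).** Suppose that:

- $d\ge100\ln n$;
- $W,M\ge d$ and $WM\le cnd^2$.

Then every bit decoder for entries in $\{-1,0,1\}$ has

$$S=\Omega\!\left(\frac{n^2d^3}{WM\log(2M/d)}\right).$$

In particular, $M=O(d)$ gives $S=\Omega(n^2d^2/W)$.

In the hard instance, a recent token decides which old value is needed. The reader learns this only after it has passed the old value. We show that recent records must therefore repeat much of the past, and that coding does not avoid the repetition.

### 4.2 Lower Bound for Many Passes

That instance is easy if the reader can go back. The next theorem allows it to do so.

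**Theorem 4.2 (proved in Appendix B).** Suppose that:

- $d\le cn$ and $\max\{d,W\}\le M$;
- $RM\le cnd$.

Then every real decoder satisfies:

- **(a)** $S=\Omega\big(n^2\min\{1,\ d^2/(RM)\}\big)$.
- **(b)** If also $RM\le cn$, then $S=\Omega\big(n^2d^3/(RM)^2\big)$.

So for $d=o(n)$, a cache of size $O(nd)$ forces $RM=\Omega(nd)$. Constantly many passes with $O(d)$ registers force $S=\Omega(n^2d)$.

## 5 Main Algorithm

Section 5.1 gives a causal version of the familiar block nested-loop computation. Section 5.2 compares it with the lower bounds.

### 5.1 A Tiled Cache

**Theorem 5.1.** For integers $w,R\ge1$ there exist:

- a real decoder with $R$ passes, $W,M\le10wd$ and $S=O(nd+n^2d/(Rw))$;
- if $d\ge\ln n$, a bit decoder for entries in $\{-1,0,1\}$ with $W=8wd$, $M=O(d)$ and $S=O(nd+n^2d/w)$.

*Proof.* **Writer.** Split the sequence into blocks of $g=Rw$ tokens, and each block into $R$ tiles of $w$ tokens. Record $r_t$ begins with $\tau_t$. If $t$ ends a block, the record continues with a *snapshot*: a copy of that block followed by $\tau_1,\dots,\tau_t$. This stores at most $2n+n^2/g$ tokens in total. The memory $\omega_t$ holds the first tile of the unfinished block.

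**Reader.** In pass $i$, the reader holds tile $i$ of the unfinished block and matches it against the leading token of every record. Tile 1 is in $\omega_t$, and tile $i+1$ is picked up during pass $i$. At each snapshot, the reader loads tile $i$ of that block, matches it against the list that follows, and discards it.

Matching a held token $b$ with a scanned token $a\le b$ visits $(a,b)$ and $(b,a)$, only once if $a=b$. Tokens $a>b$ are ignored. Each ordered pair is thus visited exactly once, through the tile containing its larger index.

**Real accumulator.** Sum the numerator and denominator of Definition 3.1 in $d+1$ registers. Together with two tiles, the state has size $8wd+d+1\le10wd$.

**Bit accumulator.** Take $R=1$, so only the accumulator is carried between records. Keep 320 independent weighted reservoir samples of $v_{1,a}\odot v_{2,b}$. A newly visited pair replaces each sample with probability equal to its weight divided by the total weight so far. Output the mean of the samples.

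The expected squared error is at most $d/320$. By Markov's inequality, the error exceeds $\sqrt d/4$ with probability at most $0.05$. Storing the total weight in floating point with $O(\log(nd))$ bits makes each replacement probability accurate to $n^{-5}$. This changes the output distribution by at most $320n^{-3}<0.05$ in total variation. ∎

Both readers need only $O(wd)$ scratch space within a record. For standard attention, the same accumulators give $S=O(nd)$ with $R=1$, $W=0$ and $M=O(d)$.

### 5.2 Optimality

**Corollary 5.2.** Let $C_0$ be a sufficiently large constant.

- In the range of Theorem 4.1, with $M=C_0d$ and $W\ge8d$, the optimal cache size is $\Theta(n^2d^2/W)$.
- In the range of Theorem 4.2, with $W=M\ge10d$, the optimal size is $\Theta(n^2d^2/(RM))$ if $RM\ge d^2$ or $RM\le\min\{C_0d,cn\}$.

*Proof.* Apply Theorem 5.1 with $w=\lfloor W/(8d)\rfloor$ and $w=\lfloor M/(10d)\rfloor$, respectively. ∎

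Scanning the full cache $R$ times costs $T=RS$ reads. The second statement is therefore the time and memory trade-off $TM=\Theta(n^2d^2)$.

## 6 The Low-Dimensional Regime

The low-dimensional upper bounds in [CLL+25] assume query norm $O(\log\log n)$. Once large queries are allowed, two dimensions already force a nearly quadratic cache.

**Theorem 6.1.** Suppose that:

- $d\ge2$, $W,M\ge d$ and $WM\le cn$;
- keys have norm at most 1, values lie in $\{\pm1\}^d$, and queries have norm at most $n^5$;
- all entries are multiples of $n^{-10}$.

Then every bit decoder has $S=\Omega(n^2d^2/(WM))$.

*Proof.* We construct a $(G,1)$-pointer embedding for any $G\le n$. Put

$$\theta=\frac1{3n^2},\qquad\Lambda=\frac{4\ln n}{\theta^2},\qquad z_b=2nb+y_{b,1},\qquad\rho=(i-1)G-2nb.$$

Set $v_{1,a}=x_a$ and $v_{2,b}=\mathbf 1$. Padding with zeros, set

$$k_{1,a}=\tfrac14(e^{\theta a},e^{-\theta a}),\quad k_{2,b}=\tfrac14(e^{-\theta z_b},e^{\theta z_b}),\quad q(i,b,1)=-16\Lambda(e^{-\theta\rho},e^{\theta\rho}).$$

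All exponents lie in $[-1,1]$, so the norm conditions hold with room to spare.

The score of $(a,b')$ is $-2\Lambda\cosh(\theta\Delta)$, where

$$\Delta=a-(i-1)G-y_{b',1}+2n(b-b').$$

This integer vanishes exactly when $b'=b$ and $a=(i-1)G+y_{b,1}$. Every other score is smaller by at least $\Lambda\theta^2=4\ln n$. Rounding the entries changes scores by $o(1)$. The other pairs thus have total probability $O(n^{-2})$, which gives the embedding. Now apply Lemma A.2 with $s=1$. ∎

## 7 Conclusion

In both models above, a tensor attention decoder that scans an append-only cache once with $O(d)$ memory needs a cache of size $\Theta(n^2d)$. Standard attention needs a factor of $n$ less. Corollary 5.2 determines how rewritable memory and extra passes reduce this cost.

Some cases remain open. For bit decoders, we prove nothing about backward or repeated scans, and our bounds do not match when $M\gg d$. For real decoders with $d^2\le cn$, the range $d\ll RM\ll d^2$ has a gap of a factor $O(\sqrt d)$. Caches that can be rewritten freely are outside the model.

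# Appendix

## A One-Pass Lower Bound

Section A.1 proves an entropy inequality. Section A.2 applies it to any pointer embedding, and Section A.3 constructs the embedding for Theorem 4.1.

### A.1 An Entropy Inequality

**Lemma A.1.** Suppose that:

- $X_{j,y}\in\{\pm1\}^D$, for $j\in[J]$ and $y\in[G]$, are independent and uniform;
- $Y$ is uniform on $[G]^J$, and $Z,U$ are discrete random variables;
- $I(Y_j;X,Z)\le1/800$ for each $j$.

Then $X_Y=(X_{j,Y_j})_{j\in[J]}$ satisfies

$$H(X_Y\mid Y,Z,U)\ge\tfrac{39}{40}JD-J-\frac{I(X;Z)}G-I(Y;X,Z)-H(U).$$

*Proof.* Write $X_j=(X_{j,y})_{y\in[G]}$ and $T_j=(X_{<j},Z)$.

By Pinsker's inequality, there is a coupling with a uniform $Y_j'$, independent of $(X,Z)$, such that $\Pr[Y_j'\ne Y_j]\le1/40$. Conditioning on whether $Y_j'=Y_j$ costs at most one bit, so

$$H(X_{j,Y_j'}\mid T_j,Y_j')\le1+D/40+H(X_{j,Y_j}\mid T_j,Y_j).$$

The left side equals $\frac1G\sum_yH(X_{j,y}\mid T_j)$, which is at least $H(X_j\mid T_j)/G$. Also $\sum_jH(X_j\mid T_j)=JGD-I(X;Z)$. Summing over $j$ gives

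$$\sum_jH(X_{j,Y_j}\mid T_j,Y_j)\ge\tfrac{39}{40}JD-J-I(X;Z)/G.\tag{1}$$

Next,

$$\begin{aligned}
H(X_Y\mid Y,Z,U)&\ge\sum_jH(X_{j,Y_j}\mid T_j,Y,U)\\
&\ge\sum_j\big(H(X_{j,Y_j}\mid T_j,Y_j)-I(X_j;Y,U\mid T_j,Y_j)\big)\\
&\ge\sum_jH(X_{j,Y_j}\mid T_j,Y_j)-I(X;Y,U\mid Z).
\end{aligned}$$

The first step uses the chain rule and adds conditioning. The second is data processing. The third uses $I(X_j;Y,U\mid T_j,Y_j)\le I(X_j;Y,U\mid T_j)$, valid because $Y_j$ is part of $Y$, and then the chain rule.

Finally, $I(X;Y,U\mid Z)\le I(Y;X,Z)+H(U)$. Combining this with (1) proves the lemma. ∎

### A.2 Every Window Is Expensive

**Lemma A.2.** Suppose that:

- $W,M\ge d$ and $WM\le cnd^2$;
- the admissible inputs contain a $(G,s)$-pointer embedding with $G=\lceil40M/d\rceil$;
- $g:=\lceil1600W/s\rceil\le n/2$.

Then every bit decoder has $S\ge n^2d/(320gG)$.

*Proof.* Choose all payloads and pointers independently and uniformly. Since $G\le41M/d\le41cn$, we have $m_0:=\lfloor n/(2G)\rfloor\ge1$. Put

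$$J=\min\{800W,m_0\},\qquad h=\lfloor m_0/J\rfloor,\qquad m=hJ,\qquad D=hd.$$

Then $m\ge m_0/2\ge n/(8G)$, and hence

$$md\ge\frac{nd}{8G}\ge\frac{W}{328c}.\tag{2}$$

Partition the first $m$ groups into $J$ bundles of $h$ groups. Let $X_{j,y}$ concatenate the $y$-th payloads of the groups in bundle $j$. All these positions are at most $n/2$.

Fix a window of length $g$ ending at time $t$. Let $U$ be its list of records and $\ell$ their total length. Let $\Xi$ consist of the random string, the payloads outside $X$, and the pointers outside the window.

**Choosing the queries.** The window contains at least $1600W$ independent pointers, jointly independent of $(X,\Xi)$. Therefore

$$\sum_{b\text{ in the window}}\ \sum_{f\in[s]}I(y_{b,f};X,\Xi,\omega_t)\le W.$$

At least $800W$ of these terms are at most $1/800$. Choose $J$ such pointers $Y_j=y_{b_j,f_j}$. For each group $i$ in bundle $j$, take the query $q(i,b_j,f_j)$. These $m$ queries depend only on the distribution, so the accuracy guarantee applies to each of them at time $t$.

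**Alice.** From $(X,\Xi,\omega_t)$, Alice reconstructs all records before the window. She runs the reader over them once for each query. Let $\mu$ be the list of $m$ resulting states, and put $Z=(\Xi,\omega_t,\mu)$. Since $\mu$ is a function of $(X,\Xi,\omega_t)$ and has $mM$ bits,

$$I(Y_j;X,Z)\le1/800,\qquad I(Y;X,Z)\le W,\qquad I(X;Z)\le W+mM.$$

**Bob.** From $(Z,U)$, Bob finishes all $m$ scans and takes the signs of the outputs. A successful output is within $0.3\sqrt d$ of the selected payload, so at most $0.09d$ of its signs are wrong. His average error probability over the $md$ bits of $X_Y$ is thus below $0.2$. Fano's inequality for each bit, and concavity of binary entropy, give

$$H(X_Y\mid Y,Z,U)\le0.73md.$$

Now apply Lemma A.1, using $JD=md$, $M/G\le d/40$ and $J\le800W$. It yields

$$H(U)\ge0.22md-802W.$$

A record of length $r$ has a self-delimiting encoding of length $2r+1$. Hence $H(U)\le2\mathbb E\ell+g\le2\mathbb E\ell+1600W$. By (2), for small $c$,

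$$\mathbb E\ell\ge md/10\ge nd/(80G).$$

The input distribution is the same for every window. Summing over at least $n/(4g)$ disjoint windows proves the lemma. ∎

### A.3 Proof of Theorem 4.1

For each $K\ge2$, there are $K$ sign vectors $E_K(1),\dots,E_K(K)$ of length $L_K=\lceil16\ln K\rceil$ with pairwise inner products at most $L_K/2$. Indeed, by Hoeffding's inequality a random pair violates this with probability at most $e^{-L_K/8}\le K^{-2}$, and a union bound applies.

Take $G=\lceil40M/d\rceil\le n$ and $s=\lfloor d/(2L_G)\rfloor$. Since $2L_n\le d/2$, we have $s\ge d/(4L_G)$ and $2L_n+sL_G\le d$.

Write each position as $a=(i_a-1)G+u_a$ with $u_a\in[G]$. Use two fields of length $L_n$, then $s$ fields of length $L_G$, and pad with zeros:

$$\begin{aligned}
k_{1,a}&=\big(E_n(i_a),\ \mathbf 1,\ E_G(u_a),\dots,E_G(u_a)\big),\\
k_{2,b}&=\big(\mathbf 1,\ E_n(b),\ E_G(y_{b,1}),\dots,E_G(y_{b,s})\big),\\
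q(i,b,f)&=\big(E_n(i),\ E_n(b),\ \mathbf 0,\dots,\mathbf 1,\dots,\mathbf 0\big).
\end{aligned}$$

In the query, the all-ones field is the $f$-th short field. Set $v_{1,a}=x_a$ and $v_{2,b}=\mathbf 1$. The score of $(a,b')$ is

$$\langle E_n(i),E_n(i_a)\rangle+\langle E_n(b),E_n(b')\rangle+\langle E_G(u_a),E_G(y_{b',f})\rangle.$$

The intended pair scores $2L_n+L_G$. A pair with $i_a\ne i$ or $b'\ne b$ loses at least $L_n/2$. Each of the remaining $G-1$ pairs loses at least $L_G/2$. The unintended pairs therefore have total probability at most $n^{-6}+G^{-7}$. The entrywise error is at most twice this, so we have a $(G,s)$-pointer embedding.

Finally, $g=\lceil1600W/s\rceil=O(W\log(2M/d)/d)$. This is $O(WM/d^2)$, so $g\le n/2$ for small $c$. Lemma A.2 gives the theorem. ∎

## B Multi-Pass Lower Bound

Section B.1 extracts a bilinear identity from a real decoder. Section B.2 differentiates it with respect to the attention matrix. Section B.3 counts dimensions.

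### B.1 A Bilinear Identity

Put $N=\lfloor n/2\rfloor$ and $C=2RM$. Fix a point of $\mathcal D$ at which the first coordinates of the $2n$ keys are algebraically independent over $\mathbb Q$. Almost every point has this property.

Fix a window of length $g$ ending at time $t$, whose records have total length $\ell$. We vary only two parts of the input:

- $X\in\mathbb R^{N\times d}$, whose rows are $v_{1,a}$ for $a\le N$;
- $Y\in\mathbb R^{g\times d}$, whose rows are $v_{2,b}$ for $b$ in the window.

Derivatives in $X$ and $Y$ are taken at the fixed point. Directions in $X$ and $Y$ are written $\xi$ and $\eta$, with columns $\xi_j$ and $\eta_j$.

Let $U(X,Y)\in\mathbb R^u$ consist of $\omega_t$ and the window's records, so $u\le M+\ell$. Define

$$P_0=\{\xi:\partial_\xi U=0\},\qquad\Gamma(\xi,\eta)=\partial_\xi\partial_\eta U\in\mathbb R^u.$$

The space $P_0$ has codimension at most $u$. Neither $P_0$ nor $\Gamma$ depends on the query.

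**Lemma B.1.** Let $q\in\mathcal Q$, and let $A\in\mathbb R^{N\times g}$ have entries $p_{ab}(q)$ for $a\le N$ and $b$ in the window. Then there exist, for $j\in[d]$:

- vectors $\kappa_j\in\mathbb R^u$;
- linear maps $\alpha,\psi_j:P_0\to\mathbb R^C$ and $\beta,\phi_j:\mathbb R^{g\times d}\to\mathbb R^C$,

such that for all $j$, all $\xi\in P_0$ and all $\eta$,

$$\xi_j^\top A\eta_j=\langle\kappa_j,\Gamma(\xi,\eta)\rangle+\langle\alpha\xi,\phi_j\eta\rangle+\langle\psi_j\xi,\beta\eta\rangle.\tag{3}$$

*Proof.* Alice holds $X$, which determines every record before the window. Bob holds $U$ and first sends $\omega_t$. They simulate the reader, handing over its state whenever it moves between their parts of the cache. This happens once within each pass and at most once between consecutive passes.

They therefore exchange at most $W+(2R-1)M\le C$ numbers. Call this list $z$, padded to length $C$. Each message and each output coordinate has the form $f(h)$, where $f$ is $C^2$. Here $h$ is $(X,\text{earlier messages})$ for Alice and $(U,\text{earlier messages})$ for Bob.

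Set $\alpha\xi=\partial_\xi z$ and $\beta\eta=\partial_\eta z$. Take $\xi\in\ker\alpha\subseteq P_0$ and $\eta\in\ker\beta$. The chain rule gives

$$\partial_\xi\partial_\eta f(h)=D^2f(\partial_\xi h,\partial_\eta h)+Df\cdot\partial_\xi\partial_\eta h.$$

The first term vanishes, because $\partial_\eta h=0$ for Alice and $\partial_\xi h=0$ for Bob. By induction over the messages, every such mixed derivative is a fixed linear function of $\Gamma(\xi,\eta)$.

By Definition 3.1, output coordinate $j$ has mixed derivative $\xi_j^\top A\eta_j$. So for some $\kappa_j$, the bilinear form

$$F_j(\xi,\eta)=\xi_j^\top A\eta_j-\langle\kappa_j,\Gamma(\xi,\eta)\rangle$$

vanishes on $\ker\alpha\times\ker\beta$. Let $\pi,\pi'$ be projections onto these kernels. Then

$$F_j(\xi,\eta)=F_j(\xi-\pi\xi,\eta)+F_j(\pi\xi,\eta-\pi'\eta).$$

Since $\xi-\pi\xi$ is a linear function of $\alpha\xi$, and $\eta-\pi'\eta$ is a linear function of $\beta\eta$, this has the form (3). ∎

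### B.2 Differentiating in the Attention Matrix

The query has only $d$ parameters. Even so, (3) can be differentiated in all $Ng$ directions of $A$.

**Lemma B.2.** There exist:

- a subspace $P\subseteq P_0$ of codimension at most $u+C$ in $\mathbb R^{N\times d}$;
- a subspace $Q\subseteq\mathbb R^{g\times d}$ of codimension at most $C$;
- linear maps $\phi_j,\psi_j$ into $\mathbb R^C$,

with the following property. For every $B\in\mathbb R^{N\times g}$, there are vectors $\kappa_j^B$ and linear maps $\alpha^B,\beta^B$ into $\mathbb R^C$ such that

$$\xi_j^\top B\eta_j=\langle\kappa_j^B,\Gamma(\xi,\eta)\rangle+\langle\alpha^B\xi,\phi_j\eta\rangle+\langle\psi_j\xi,\beta^B\eta\rangle\tag{4}$$

for all $j\in[d]$, $\xi\in P$ and $\eta\in Q$.

*Proof.* Evaluated on bases, (3) is a finite system of polynomial equations in $(A,\kappa,\alpha,\beta,\phi,\psi)$. The set $\mathcal A$ of matrices $A$ for which it has a solution is therefore semialgebraic. It is closed under scaling, as we can scale $A,\kappa,\phi,\psi$ together. By Lemma B.1 it contains

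$$\big(e^{\langle q,w_{ab}\rangle}\big)_{a,b}\quad\text{for all }q\in\mathcal Q,\qquad\text{where }w_{ab}=k_{1,a}\odot k_{2,b}.$$

The first coordinates of the $w_{ab}$ are distinct monomials in algebraically independent numbers. Thus the $w_{ab}$ are linearly independent over $\mathbb Q$. A nonzero polynomial in the displayed entries is then a nontrivial combination of exponentials in $q$ with distinct frequencies. Such a combination cannot vanish on an open set.

By Fact 3.6, $\mathcal A$ has nonempty interior, and (3) has a solution that is a $C^1$ function of $A$ near some $A_0$. Use this solution at $A_0$, and put $P=\ker\alpha$ and $Q=\ker\beta$.

Differentiate (3) at $A_0$ in direction $B$, writing a superscript $B$ for derivatives. The terms $\langle\alpha\xi,\phi_j^B\eta\rangle$ and $\langle\psi_j^B\xi,\beta\eta\rangle$ vanish on $P\times Q$. What remains is (4). ∎

### B.3 Proof of Theorem 4.2

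**Part (a).** Take $g=\max\{d,\lceil4C/d\rceil\}$, which is at most $n/2$ for small $c$. Put $\phi=\sum_j\phi_j$ and $\psi=\sum_j\psi_j$.

The space $Q\cap\ker\phi$ has dimension at least $gd-2C\ge gd/2$. By Fact 3.7, it contains a matrix $\eta$ of rank at least $d/2$. Define

$$P_1=\{\xi\in P:\ \psi\xi=0,\ \Gamma(\xi,\eta)=0\}.$$

This space has codimension at most $2u+2C$. For $\xi\in P_1$, summing (4) over $j$ gives $\langle B,\xi\eta^\top\rangle=0$ for every $B$. Hence $\xi\eta^\top=0$.

The solutions of $\xi\eta^\top=0$ have codimension $N\operatorname{rank}\eta\ge Nd/2$. Therefore $2u+2C\ge Nd/2$, and

$$\ell\ge Nd/4-C-M\ge Nd/8.$$

Summing over disjoint windows gives $S=\Omega(n^2d/g)$. Since $g=O(d+RM/d)$, part (a) follows.

**Part (b).** If $RM>d^2$, part (a) already implies the claim. Otherwise take $g=\lceil4C/d\rceil\le9RM/d$, which is at most $N$.

Let $Q_j=\{\eta_j:\eta\in Q\}\subseteq\mathbb R^g$. Then

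$$\sum_j\dim Q_j\ge\dim Q\ge gd-C.$$

Choose $\eta^{(1)},\dots,\eta^{(g)}\in Q$ whose $j$-th columns span $Q_j$ for every $j$. A generic choice works because $\dim Q_j\le g$.

Put $k=\lfloor N/g\rfloor$. For $i\in[k]$, let $B_i$ embed $\mathbb R^g$ as the $i$-th block of $g$ coordinates in $\mathbb R^N$. Let $P_2$ consist of those $\xi\in P$ satisfying

$$\psi_j\xi=0\ \ (j\in[d]),\qquad\Gamma(\xi,\eta^{(s)})=0\ \ (s\in[g]),\qquad\alpha^{B_i}\xi=0\ \ (i\in[k]).$$

Its codimension is at most $(g+1)u+(d+1)C+kC$.

By (4), each $\xi\in P_2$ has the $i$-th block of its $j$-th column orthogonal to $Q_j$, for all $i$ and $j$. Different pairs $(i,j)$ involve disjoint coordinates, so these conditions have codimension at least $k(gd-C)$. Comparing the two counts gives

$$(g+1)u+(d+1)C\ge k(gd-2C)\ge kgd/2\ge Nd/4.$$

Since $RM\le cn$, we have $(d+1)C\le Nd/8$, and so $u\ge Nd/(16g)$. Moreover $Mg\le9(RM)^2/d\le9cnd$, which gives

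$$\ell\ge u-M\ge Nd/(32g).$$

Summing over disjoint windows yields $S=\Omega(n^2d/g^2)=\Omega(n^2d^3/(RM)^2)$. ∎
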